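# An iterative algorithm and a matching low-degree bound for canonical correlation analysis with any monotone penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Group and fusion penalties are widely used to bring prior knowledge into canonical correlation analysis (CCA). We ask how many observations a tractable method needs under such knowledge. We consider Gaussian data with one canonical pair, a canonical correlation $\rho$ bounded away from one, and unknown well-conditioned covariance matrices. The penalties may be any positively homogeneous, lower semicontinuous functions that are monotone in the absolute coordinates of some orthonormal basis. To each penalty we attach an effective sparsity $s$ and a search index $\kappa$, the latter depending on the computing budget. With unlimited computation, the required sample size is $(s_X+s_Y)/\rho^2$. Given precomputed lists of weights that depend only on the penalties and their radius, an iterative algorithm succeeds within the budget with $(s_X+s_Y+\kappa_X\kappa_Y)/\rho^2$ observations. For every such pair of penalties, we prove a matching lower bound on the extra term for polynomial tests of the corresponding degree. All matches are up to logarithmic factors and a constant change in the radius. For total variation $\tau$ between a constant and the $3/4$ power of the dimension, the statistical threshold is $\tau/\rho^2$ and the low-degree threshold is $\tau^{4/3}/\rho^2$.

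**KEYWORDS**

canonical correlation analysis, fused lasso, group lasso, low-degree polynomials, statistical-computational gap, structured sparsity

## 1 | INTRODUCTION

When two high-dimensional measurements are taken on the same subjects, one often knows something about the pattern of the variables that link them. Genes act in pathways, copy numbers vary slowly along a chromosome, and active voxels form clusters. Canonical correlation analysis (CCA) seeks directions $\alpha^*\in\mathbb R^q$ and $\beta^*\in\mathbb R^p$ that maximize the correlation between $Y^{\mathrm T}\alpha^*$ and $X^{\mathrm T}\beta^*$. Knowledge of the pattern is usually expressed through penalties on these directions (Witten et al., 2009; Chen et al., 2012).

Mai and Zhang (2019) showed that, for any positively homogeneous penalties, penalized CCA can be carried out by alternating between two penalized regressions. This suggests that any structure we can exploit in regression can also be exploited in CCA. Their guarantee, however, concerns the existence of a good local minimizer under the $\ell_1$ penalty, and they observe that the starting point matters in very high dimensions. For a given structure, how many observations are needed before the canonical pair can actually be found?

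Much is known for plain sparsity. With $s_X$ and $s_Y$ nonzero loadings, about $(s_X+s_Y)/\rho^2$ observations suffice statistically (Gao et al., 2015). Gao et al. (2017) gave a polynomial-time method that needs about $s_Xs_Y/\rho^2$, and used a planted clique reduction to show that a gap is unavoidable in certain regimes. Laha and Mukherjee (2021) studied low-degree limits of support recovery, and Xu et al. (2026) treated decaying loadings in a whitened model.

For other structures, the closest results concern principal components. Cai et al. (2021) described statistical rates by metric entropy. Wang et al. (2023) asked whether the algorithms and barriers of sparse principal component analysis extend to other structures, and worked out path and tree sparsity. Ding et al. (2024) obtained the tradeoff between time and sample size under plain sparsity. These computational lower bounds are derived one structure at a time.

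We give one formula for all monotone penalties, convex or not, in the Gaussian single-pair model with unknown well-conditioned covariances. Its main ingredient is a search index $\kappa$, which measures how well a short list of weight vectors can locate the squared loadings of every admissible direction. There are three results.

First, an alternating algorithm finds the canonical pair from about $(s_X+s_Y+\kappa_X\kappa_Y)/\rho^2$ observations, given the lists. It never estimates a precision matrix.

Second, whenever no good list exists, there is a prior on admissible directions that defeats low-degree polynomial tests. This duality holds for every monotone penalty and every degree. It is a lower bound for a restricted class of procedures, of the kind commonly used as evidence of computational hardness (Hopkins, 2018; Kunisky et al., 2022).

Third, the index can be calculated. Over the parameter ranges in Section 4, it gives a gap with exponent $4/3$ for the fusion penalty, the full quadratic gap for a connected cluster in an image, and no gap for quadratically convex penalties.

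Section 2 defines the index and the algorithm. Section 3 states the upper and lower bounds, Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the supporting information at the end.

## 2 | METHOD

### 2.1 | Formulation

We observe $n$ independent copies of a centered Gaussian vector $(X,Y)\in\mathbb R^p\times\mathbb R^q$, with $p,q\ge3$. Fix $M>1$. The letters $c$ and $C$ denote positive constants that depend only on $M$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $u\circ v$ for the entrywise product, $u^2=u\circ u$, and $\ell=\log(pq)$.

The penalties $P_X$ and $P_Y$ take values in $[0,\infty]$ and satisfy two conditions.

**(C0)** $P(tu)=tP(u)$ for all $t>0$.

**(C1)** $P$ is lower semicontinuous, and $P(u)\le P(v)$ whenever $|u_i|\le|v_i|$ for all $i$.

Condition (C0) is that of Mai and Zhang (2019). Condition (C1) need only hold in some known orthonormal basis, since the data can be rotated. Examples are the lasso, the adaptive lasso, the group lasso with or without overlaps, and bridge penalties. Any family of supports is also covered: set $P(u)=0$ if $u$ is supported inside a member of the family, and $P(u)=\infty$ otherwise.

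Let $\mathcal F(\tau,\rho)$ be the class of laws satisfying the following condition.

**(C2)** The eigenvalues of $\Sigma_{XX}$ and $\Sigma_{YY}$ lie in $[1/M,M]$, $0<\rho^2\le1-1/M$, and
$$
\Sigma_{YX}=\rho\,\Sigma_{YY}\alpha^*\beta^{*\mathrm T}\Sigma_{XX},\qquad
\alpha^{*\mathrm T}\Sigma_{YY}\alpha^*=\beta^{*\mathrm T}\Sigma_{XX}\beta^*=1,
$$
with $\rho>0$, $P_Y(\alpha^*)\le\tau$ and $P_X(\beta^*)\le\tau$.

This is the single-pair model of Chen et al. (2013). A common radius $\tau$ loses nothing, because each penalty can be rescaled.

For a penalty $P$ on $\mathbb R^p$, let $U(\tau)=\{u:\|u\|=1,\ P(u)\le\tau\}$. This set is compact, and we assume it is nonempty. The *effective sparsity* is
$$
s(\tau)=\max_{u\in U(\tau)}\|u\|_\infty^{-2}.
$$
A *weight* is a unit vector with nonnegative entries. The *search index* of a finite list $\mathcal L$ of weights, and the best index among lists of length at most $N$, are
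$$
\kappa(\tau,\mathcal L)=\Big\{\min_{u\in U(\tau)}\ \max_{w\in\mathcal L}\ \langle w,u^2\rangle\Big\}^{-1},
\qquad
\kappa(\tau,N)=\min_{|\mathcal L|\le N}\kappa(\tau,\mathcal L). \tag{1}
$$
For instance, if $w$ is constant on $d$ coordinates that carry a fraction $f$ of the squared loadings, then $\langle w,u^2\rangle=f/\sqrt d$. Subscripts $X$ and $Y$ indicate which penalty is meant.

**Lemma 1.** *Assume (C0) and (C1).*

1. *If $P(v)\le\tau$ and $0<\delta\le1$, there is a set $S$ with $|S|\le s(\tau/\delta)$ and $\|v_{S^c}\|\le\delta$.*
2. *For $N\ge p$, we have $\sqrt{s(\tau)}\le\kappa(\tau,N)\le s(\tau)$. For $N\ge p^{s(2\tau)}$, we have $\kappa(\tau,N)\le2\sqrt{s(2\tau)}$.*

Part 1 is a form of the principle that sign-symmetric classes are well approximated by sparse vectors (Donoho, 1993). Part 2 places the index between $\sqrt s$ and $s$. Its position in this range will determine the computational gap.

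### 2.2 | Algorithm

A unit vector $z$ attached to one set of variables defines a variate, $Y^{\mathrm T}z$ or $X^{\mathrm T}z$. Given a batch of observations, let $\hat c(z)$ be the vector of uncentered sample covariances between this variate and the variables of the other set.

Let $\lambda=C_0\sqrt{\ell/n}$, $T=\lceil\ell\rceil$ and $n_1=\lfloor n/(16C_0^2\ell)\rfloor$, where $C_0\ge1$ is a sufficiently large constant depending on $M$. Let $H$ set to zero all entries of magnitude below $3\lambda$ and then rescale to unit length. Split the sample into five equal parts, and take $T$ disjoint batches of size $n_1$ from the first.

**Algorithm 1.** The input is a pair of lists $\mathcal L_X,\mathcal L_Y$. Add the constant weight to each.

1. For each $(w^X,w^Y)\in\mathcal L_X\times\mathcal L_Y$ and each start $z_0$ from Section 2.3, compute
$$
z_t=w\circ\operatorname{sign}\{\hat c(z_{t-1})\},\qquad t=1,\dots,T,
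$$
using batch $t$. The iterates alternate between the two sets, and $w$ is the weight of the set to which $z_t$ is attached.
2. For each iterate $z_t$, $0\le t\le T$, compute $z'=H\{\hat c(z_t)\}$ on part 2 and $z''=H\{\hat c(z')\}$ on part 3. Unless thresholding gives zero, record the two vectors as a candidate $(z_Y,z_X)$.
3. On part 4, select the candidate that maximizes $|z_Y^{\mathrm T}\hat\Sigma_{YX}z_X|$.
4. On part 5, with data matrices $\mathbf X,\mathbf Y$ having $m$ rows, output
$$
\hat\beta=\arg\min_\beta\Big\{\frac1{2m}\|\mathbf Yz_Y-\mathbf X\beta\|^2+2\lambda\|\beta\|_1\Big\},
$$
$$
\hat\alpha=\arg\min_\alpha\Big\{\frac1{2m}\|\mathbf Xz_X-\mathbf Y\alpha\|^2+2\lambda\|\alpha\|_1\Big\}.
$$

The running time is $|\mathcal L_X||\mathcal L_Y|$ times a polynomial in $n,p,q$. Step 4 consists of the two lasso updates of Mai and Zhang (2019). The prior structure enters only through the lists, and so only through the initialization.

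### 2.3 | Initialization

The starts are $z_0=w^X\circ h$ and $z_0=w^Y\circ h$. Here $h$ runs over the rows of a Hadamard matrix whose order is the least power of two at or above the dimension, with surplus columns deleted.

Put $a=\Sigma_{YY}\alpha^*$ and $b=\Sigma_{XX}\beta^*$, so that $\Sigma_{YX}=\rho ab^{\mathrm T}$. Step 1 sees only $a$ and $b$. These vectors need not be sparse or have a small penalty. The next lemma shows that they retain enough of the structure. Both lemmas below have the same form with $X$ and $Y$ exchanged.

**Lemma 2.** *Assume (C0)–(C2), and let $\tau'=\sqrt{8M}\,\tau$. There are $\theta_X>0$ and $w\in\mathcal L_X$ such that*
$$
\eta_X:=\sum_{|b_i|\le\theta_X}w_ib_i^2\ge\frac1{8M\kappa_X(\tau',\mathcal L_X)},\qquad
\sum_{|b_i|\ge\theta_X}b_i^2\ge\frac1{8M},\qquad
\theta_X^{-2}\le8Ms_X(\tau').
$$

The *overlap* of a unit vector $z$ attached to $Y$ is $o(z)=|a^{\mathrm T}z|$. We call $z$ *ready* if $\sqrt{n_1}\,\rho\,o(z)\,\theta_X>1$. For a vector attached to $X$, use $b$ and $\theta_Y$ instead. A ready vector is informative enough for the thresholding in Step 2. Until then, the overlap evolves by a multiplicative rule.

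**Lemma 3.** *For the weight $w$ of Lemma 2, let*
$$
g_X=\frac{\sqrt{n_1}\,\rho\,\eta_X}{6M},\qquad V_X=\sum_iw_i^2b_i^2.
$$
*Let $z$ be a fixed unit vector attached to $Y$ that has $o(z)>0$ and is not ready. Compute $z^+=w\circ\operatorname{sign}\{\hat c(z)\}$ from $n_1$ observations. Then*
$$
\Pr\{o(z^+)<g_X\,o(z)\}\le\frac{M^3V_X}{g_X^2\,o(z)^2}+e^{-n_1/16}.
$$

A round trip multiplies the overlap by $g_Xg_Y$, which is at least of order $n_1\rho^2/(\kappa_X\kappa_Y)$. This is why the two indices appear as a product.

## 3 | THEORIES

**Theorem 1.** *Assume (C0) and (C1), and let $0<\epsilon<1$. There is a constant $C$ such that, if*
$$
n\rho^2\ge C\ell\Big\{\kappa_X(C\tau,\mathcal L_X)\,\kappa_Y(C\tau,\mathcal L_Y)+\frac{s_X(C\tau/\epsilon)+s_Y(C\tau/\epsilon)}{\epsilon^2}+\ell\Big\}+C\log(|\mathcal L_X||\mathcal L_Y|), \tag{2}
$$
*then, under every law in $\mathcal F(\tau,\rho)$, Algorithm 1 achieves $\sin\angle(\hat\alpha,\alpha^*)\le\epsilon$ and $\sin\angle(\hat\beta,\beta^*)\le\epsilon$ with probability at least $0.9$.*

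By Lemma 1, sufficiently long lists make the product of the indices at most of order $s_X+s_Y$. Theorem 1 therefore contains the statistical upper bound as well.

Scanning a list is only one way to use a structure. The key to showing that low-degree polynomials do no better is the following duality between lists and priors.

**Lemma 4.** *Let $P$ satisfy (C1) on $\mathbb R^p$. Write $u,u'$ for independent draws from a prior on $U(\tau)$.*

1. *For every integer $D\ge1$, there is a prior such that*
$$
E\langle u^2,u'^2\rangle^j\le\{2/\kappa(\tau,p^D)\}^{2j},\qquad j=1,\dots,D.
$$
2. *For every prior and every positive integer $j\ge\log N$,*
$$
1/\kappa(\tau,N)\le e\,\{E\langle u^2,u'^2\rangle^j\}^{1/(2j)}.
$$

The constant in part 1 does not depend on $D$ or on the penalty. Its proof is related in spirit to conditioning arguments for spread set families (Alweiss et al., 2021) and to correlation rounding (Barak et al., 2011). That small overlaps imply low-degree hardness is standard (Kunisky et al., 2022). The contribution of Lemma 4 is to produce such a prior from the absence of a good list.

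Let $E_0$ and $\operatorname{var}_0$ refer to $n$ observations with independent standard normal coordinates.

**Theorem 2.** *Assume (C0) and (C1). The following statements hold even within the laws of $\mathcal F(\tau,\rho)$ that have identity covariances.*

1. *For every estimator $\hat\beta$, there is a law under which*
$$
E\cos^2\angle(\hat\beta,\beta^*)\le\frac{2(Mn\rho^2+1)}{s_X(\tau)}.
$$
*The same holds for $\hat\alpha$ with $s_Y(\tau)$.*
2. *For an integer $D\ge1$, put $K=\kappa_X(\tau,p^D)\,\kappa_Y(\tau,q^D)$ and $r=4(n+D)\rho^2/K$. If $r\le1/2$, there is a prior $\Pi$ on these laws such that every polynomial $f$ of degree at most $2D$ in the data satisfies*
$$
|E_\Pi f-E_0f|\le2r\sqrt{\operatorname{var}_0f}.
$$
3. *If moreover $r\le3^{-D}/4$, every $q\times p$ matrix $F$ of polynomials of degree at most $D$ in the data satisfies*
$$
E_\Pi\|F-\alpha^*\beta^{*\mathrm T}\|^2\ge1-32r/K.
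$$

For small $r$, part 2 says that polynomials cannot separate the model from independence. Testing is the easier task, since accurate estimates of both directions give a test from $O(\rho^{-2})$ further observations. Part 3 addresses estimation directly, and is sharp in order when $D$ is fixed. The value $1$ there is the risk of $F=0$.

To compare the two theorems, define
$$
n_D(\tau)=\frac{s_X(\tau)+s_Y(\tau)+\kappa_X(\tau,p^D)\,\kappa_Y(\tau,q^D)}{\rho^2}. \tag{3}
$$

**Corollary 1.** *Assume (C0) and (C1), and let $1\le D\le s_X(\tau)+s_Y(\tau)$.*

1. *If $n\ge C\ell^2n_D(C\tau)$, there are lists, depending only on the penalties, $\tau$, $D$ and $M$, with which Algorithm 1 runs in time $(pq)^D\operatorname{poly}(n,p,q)$. It attains $\epsilon=0.1$ with probability at least $0.9$ throughout $\mathcal F(\tau,\rho)$.*
2. *If $n\le c\,n_D(\tau)$, at least one of two obstructions is present. Either, for one of the directions, every estimator has worst-case expected squared cosine at most $0.1+2/\max\{s_X(\tau),s_Y(\tau)\}$, or part 2 of Theorem 2 holds with $r\le0.01$.*

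Thus the two sets of variables contribute additively to the statistical cost and multiplicatively to the low-degree cost.

## 4 | EXAMPLES

We now calculate the index for several structures. The list behind each upper bound is explicit in parts 1–3.

**Proposition 1.** *Write $\kappa$ for the index at list length $p^D$. The following bounds hold with absolute constants.*

1. *(Group lasso; the lasso is the case $g=1$.) Let $P(u)=\sum_G\|u_G\|$ over $p/g$ disjoint groups of size $g$, with radius $\sqrt k$ for an integer $k$, $D\le k\le p/g$. Then $s=kg$ and*
$$
c\min\Big\{k\sqrt{\frac{g}{D\log p}},\sqrt p\Big\}\le\kappa\le C\min\Big\{k\sqrt{\frac gD},\sqrt p\Big\}.
$$
2. *(Fusion.) Let $p$ be a power of two, $P(u)=\sqrt p\sum_i|u_{i+1}-u_i|$, and $\max(16,D)\le\tau\le p^{3/4}$. Then $P$ lies between two penalties that satisfy (C0) and (C1) in the Haar basis. For both, $c\tau\le s\le C\tau$ and*
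$$
c\,\tau^{2/3}D^{-1/6}/\sqrt{\log p}\le\kappa\le C\tau^{2/3}D^{-1/6}.
$$
3. *(One cluster.) Require $u$ to be supported inside a connected set of $k$ pixels of a $\sqrt p\times\sqrt p$ grid, with $\max(5,D)\le k\le\sqrt p$. Then $s=k$ and*
$$
\frac{ck}{\sqrt D\log^2p}\le\kappa\le\frac{k}{\sqrt D}.
$$
*For an interval of $k$ variables on a line, $s=k$ and $\kappa=\sqrt k$.*
4. *(Quadratic convexity.) If $P$ satisfies (C0) and (C1) and $\{u^2:u\in U(\tau)\}$ is convex, then $\kappa(\tau,1)\le2\sqrt{s(2\tau)}$.*

In part 2, $\tau$ is the total variation of the loading profile scaled to unit mean square. Theorem 1 is applied with the smaller of the two bounding penalties and Theorem 2 with the larger, so both theorems cover the fusion penalty itself.

Table 1 shows the resulting thresholds when both sets have the same structure.

**TABLE 1** Thresholds for $n\rho^2$, up to logarithmic factors and constant changes of radius, in the ranges of Proposition 1. The last column is attained in polynomial time and matched by the lower bounds for fixed degree.

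| Structure | Statistical | Low-degree |
|---|---|---|
| Lasso, radius $\sqrt k$ | $k$ | $\min(k^2,p)$ |
| Group lasso, radius $\sqrt k$, group size $g$ | $kg$ | $\min(k^2g,p)$ |
| Total variation $\tau$ | $\tau$ | $\tau^{4/3}$ |
| Connected cluster of $k$ pixels | $k$ | $k^2$ |
| Interval of length $k$ | $k$ | $k$ |
| Quadratically convex penalty | $s$ | $s$ |

For the fusion penalty, a time budget of $p^{O(D)}$ lowers the requirement to $\tau^{4/3}/D^{1/3}$. This reaches the statistical threshold at $D=\tau$.

Contiguity behaves very differently on a line and in the plane. On a line it removes the gap. In the plane it saves only logarithmic factors over plain sparsity.

Part 4 covers ridge and Sobolev penalties. Quadratic convexity is also the classical condition under which linear estimators are nearly minimax (Donoho et al., 1990).

## 5 | DISCUSSION

For monotone penalties in the Gaussian single-pair model, we have reduced the low-degree threshold of structured CCA to the geometric problem (1). Such a structure affects the statistical sample size only through its effective sparsity, up to logarithms. It can nevertheless reduce the sample size of a tractable method from $s^2/\rho^2$ to $s/\rho^2$, and Algorithm 1 obtains this gain through its initialization.

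The results have three limitations. First, Theorem 2 does not exclude all algorithms with a given running time. Low-degree predictions can fail for priors with special algebraic structure (Holmgren and Wein, 2021), and our class of penalties is broad enough that this caution applies. Second, for an arbitrary penalty the best lists must be computed in advance, and we do not bound the cost of doing so. Third, we have not treated several canonical pairs, or penalties that are not monotone in any basis, such as the nuclear norm.

## SUPPORTING INFORMATION

Under (C2), each of $\alpha^*,\beta^*,a,b$ has norm between $M^{-1/2}$ and $M^{1/2}$. Both $s$ and $\kappa$ are nondecreasing in $\tau$. We use these facts without comment.

### A | Proofs of Lemmas 1–3

**Proof of Lemma 1.** Put $s=s(\tau/\delta)$ and $S=\{i:|v_i|>\delta/\sqrt s\}$.

Suppose $\|v_{S^c}\|>\delta$. By (C0) and (C1), the vector $v_{S^c}/\|v_{S^c}\|$ lies in $U(\tau/\delta)$. Its entries are smaller than $s^{-1/2}$ in magnitude, contradicting the definition of $s$.

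Suppose $|S|>s$. The constant unit vector on $S$ is entrywise at most $|v|/\delta$, so it lies in $U(\tau/\delta)$. This gives the same contradiction and proves part 1.

For a weight $w$ and a unit vector $u$, we have $\langle w,u^2\rangle\le\|u^2\|\le\|u\|_\infty$. Hence $\kappa(\tau,N)\ge\sqrt{s(\tau)}$. The list of coordinate vectors has index $s(\tau)$.

Finally, part 1 with $\delta=1/2$ shows that every $u\in U(\tau)$ has squared norm at least $3/4$ on some set of $k=\lfloor s(2\tau)\rfloor$ coordinates. The constant weights on all sets of size $k$ therefore have index at most $\frac43\sqrt k$. ∎

**Proof of Lemma 2.** Let $v_i=\min(|b_i|,|\beta_i^*|)$. Then $P_X(v)\le\tau$, and
$$
1=b^{\mathrm T}\beta^*\le\sum_iv_i(|b_i|+|\beta_i^*|)\le2\sqrt M\,\|v\|.
$$
Let $\theta_X$ be a median of the numbers $|b_i|$ under the masses $v_i^2$. Each of the sets $S=\{i:|b_i|\le\theta_X\}$ and $\{i:|b_i|\ge\theta_X\}$ then has mass at least $1/(8M)$. Since $v_i\le|b_i|$, this gives $\theta_X>0$ and the second claim.

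The vector $u=v_S/\|v_S\|$ belongs to $U_X(\tau')$, and $u_i^2\le8Mb_i^2\,1\{i\in S\}$. Applying (1) to $u$ gives the first claim. The bound $\|u\|_\infty^2\le8M\theta_X^2$ gives the third. ∎

**Proof of Lemma 3.** Changing the sign of $z$ if necessary, assume $a^{\mathrm T}z=o:=o(z)$. Let $\sigma^2=z^{\mathrm T}\Sigma_{YY}z$, and let $R\in\mathbb R^{n_1}$ contain the observed values of $Y^{\mathrm T}z$.

The regression of $X$ on $Y^{\mathrm T}z$ has coefficient $\rho ob/\sigma^2$ and residual covariance
$$
\Omega=\Sigma_{XX}-\rho^2o^2\sigma^{-2}bb^{\mathrm T}.
$$
Since $o^2\le\sigma^2$ and $bb^{\mathrm T}\preceq\Sigma_{XX}$, the eigenvalues of $\Omega$ lie in $[M^{-2},M]$. Given $R$, the variable $b^{\mathrm T}z^+$ has the law of
$$
Z=\sum_iw_ib_i\operatorname{sign}\big(\|R\|\rho ob_i/\sigma^2+\xi_i\big),\qquad\xi\sim N(0,\Omega).
$$
Except with probability $e^{-n_1/16}$, we have $\|R\|^2\ge n_1\sigma^2/2$. Fix such an $R$.

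*Mean.* With $\Phi$ the standard normal distribution function, the $i$th term has mean at least $w_i|b_i|\{2\Phi(x_i)-1\}\ge0$, where $x_i=\sqrt{n_1/2}\,\rho o|b_i|/M$. If $|b_i|\le\theta_X$, then $x_i\le1$ because $z$ is not ready, and so $2\Phi(x_i)-1\ge x_i/2$. Summing over these $i$ gives $EZ\ge2g_Xo$.

*Variance.* Let $Q$ be the correlation matrix of $\xi$, so that $\|Q\|_{\rm op}\le M^3$. Expand the $i$th term in orthonormal Hermite polynomials of $\xi_i/\sqrt{\Omega_{ii}}$, and collect the coefficients of order $k$ in a vector $f_k$. Then
$$
\operatorname{var}Z=\sum_{k\ge1}f_k^{\mathrm T}Q^{\circ k}f_k.
$$
Entrywise multiplication by a correlation matrix does not increase the operator norm. Hence $\operatorname{var}Z\le M^3\sum_{k\ge1}\|f_k\|^2\le M^3V_X$. Chebyshev's inequality completes the proof. ∎

### B | Proof of Theorem 1

Each stage uses new observations, so we condition on the earlier stages throughout.

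We need one standard consequence of Bernstein's inequality. Let $\zeta$ be a fixed linear function of $(X,Y)$ whose variance is bounded by a constant depending on $M$. If $C_0$ is large and $n\ge C\ell$, then, on any one part of the sample and with probability at least $0.99$,
$$
\text{all sample covariances of }\zeta\text{ with the coordinates are within }\lambda\text{ of their means.} \tag{4}
$$

**Step 1: some iterate is ready.** Consider the two weights given by Lemma 2. For any prescribed constant $\Gamma$, condition (2) with $C$ large gives $g_Xg_Y\ge\Gamma^2$. Put
$$
G_X=g_X\sqrt{V_Y/V_X},\qquad G_Y=g_Y\sqrt{V_X/V_Y}.
$$
Then $G_XG_Y\ge\Gamma^2$. By symmetry, assume $G_X\ge\Gamma$ and start on the $Y$ side.

The columns of a Hadamard matrix are orthogonal, so the average of $o(w^Y\circ h)^2$ over its rows is $V_Y$. Fix a start with $o(z_0)^2\ge V_Y$.

Let $\nu_t=o(z_t)/\sqrt V$, where $V$ is $V_X$ or $V_Y$ according to the side of $z_t$. Let $\pi_t$ be the product of the first $t$ terms of $G_X,G_Y,G_X,\dots$, so that $\pi_t\ge\Gamma^t$ and $\nu_0\ge\pi_0=1$.

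If $z_{t-1}$ is not ready and $\nu_{t-1}\ge\pi_{t-1}$, Lemma 3 gives $\nu_t\ge\pi_t$ except with conditional probability $M^3\Gamma^{-2t}+e^{-n_1/16}$. By (2), $n_1$ is at least a large multiple of $\ell$. For large $\Gamma$ and $C$, these probabilities therefore sum to at most $0.01$ over $t\le T$. Outside this event, either some iterate is ready or $\nu_T\ge\Gamma^T$.

We exclude the second case. Cauchy–Schwarz gives $\eta_X\le\sqrt{MV_X}$. The list contains the constant weight, so $\eta_X\ge1/(8M\sqrt p)$. With the corresponding bounds for $Y$, we get $\nu_T\le8M^2\sqrt{pq}$. This is less than $\Gamma^T$ for large $\Gamma$.

**Step 2: some candidate has constant overlaps.** Let $z$ be a ready iterate, say on the $Y$ side. Up to a global sign, $\hat c(z)$ has mean $\mu=\rho\,o(z)b$. If $|b_i|\ge\theta_X$, then $|\mu_i|>n_1^{-1/2}\ge4\lambda$.

On the event (4), the set $S$ kept by thresholding contains all these coordinates. Every $i\in S$ also has $|\mu_i|\ge2\lambda$, and hence $\hat c_i/\mu_i\in[1/2,3/2]$. By Lemma 2,
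$$
o(z')\ge\tfrac13\|b_S\|\ge c_1:=\frac1{3\sqrt{8M}}.
$$
The third claim of Lemma 2 and condition (2) give $\rho c_1\theta_Y\ge4\lambda$. The same argument on part 3 then gives $o(z'')\ge c_1$.

**Step 3: the selected candidate has constant overlaps.** There are at most $J=2(p+q)(T+1)|\mathcal L_X||\mathcal L_Y|$ candidates. By Bernstein's inequality, with probability at least $0.99$ every statistic $|z_Y^{\mathrm T}\hat\Sigma_{YX}z_X|$ is within $C\sqrt{(\log J)/n}$ of $\rho\,o(z_Y)o(z_X)$. By (2), this error is at most $\rho c_1^2/4$.

The selected pair thus has $o(z_Y)o(z_X)\ge c_1^2/2$. Each of its overlaps is at least $c_2=c_1^2/(2\sqrt M)$.

**Step 4: the regressions.** The population coefficient in the regression of $Y^{\mathrm T}z_Y$ on $X$ is $\gamma\beta^*$, where $\gamma=\rho\,a^{\mathrm T}z_Y$ and $c_2\rho\le|\gamma|\le\sqrt M$.

Let $\delta=c_3\epsilon$ for a small constant $c_3$, and let $S$ be the set that Lemma 1 assigns to $\beta^*$. Apply (4) to $\zeta=Y^{\mathrm T}z_Y-\gamma X^{\mathrm T}\beta^*_S$. Its covariance with $X$ is $\gamma\Sigma_{XX}\beta^*_{S^c}$, which has norm at most $M|\gamma|\delta$.

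Put $\Delta=\hat\beta-\gamma\beta_S^*$. Comparing the lasso objective at $\hat\beta$ and at $\gamma\beta^*_S$ gives
$$
\frac{\|\mathbf X\Delta\|^2}{2m}\le M|\gamma|\delta\|\Delta\|+\lambda\|\Delta\|_1+2\lambda(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1).
$$
Therefore
$$
\frac{\|\mathbf X\Delta\|^2}{2m}+\lambda\|\Delta\|_1\le\omega\|\Delta\|,\qquad\omega=M|\gamma|\delta+4\lambda\sqrt{|S|}. \tag{5}
$$
Taking $c_3$ small and then $C$ in (2) large makes $\omega/(\epsilon|\gamma|)$ smaller than any prescribed constant.

Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cm}$, a Gaussian design satisfies, for all $v$,
$$
\frac{\|\mathbf Xv\|}{\sqrt m}\ge\frac14\|\Sigma_{XX}^{1/2}v\|-9\Big\{\max_i(\Sigma_{XX})_{ii}\,\frac{\log p}m\Big\}^{1/2}\|v\|_1.
$$
By (5), $\|\Delta\|_1\le\omega\|\Delta\|/\lambda$. Since $\omega$ is small, it follows that $\|\mathbf X\Delta\|/\sqrt m\ge\|\Delta\|/(8\sqrt M)$. Using (5) again gives $\|\Delta\|\le128M\omega$. Hence
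$$
\|\hat\beta-\gamma\beta^*\|\le128M\omega+|\gamma|\delta\le\epsilon\|\gamma\beta^*\|,
$$
which implies $\sin\angle(\hat\beta,\beta^*)\le\epsilon$. The argument for $\hat\alpha$ is the same.

We used (4) four times. Steps 1 and 3 and the two design bounds each fail with probability at most $0.01$. The total is below $0.1$. ∎

### C | Proof of Lemma 4

For a prior on $U(\tau)$, write $x=u^2$ and $A_j=E\,x^{\otimes j}$. These tensors have nonnegative entries, and $\|A_j\|^2=E\langle u^2,u'^2\rangle^j$.

**Part 1.** Let $\kappa=\kappa(\tau,p^D)$ and $t=\kappa/2$. By compactness, some prior minimizes
$$
\Psi=\sum_{j=1}^Dt^{2j}\|A_j\|^2.
$$
Mixing this prior with a point mass cannot decrease $\Psi$. Differentiating in the mixing proportion gives
$$
\Psi\le\sum_{j=1}^Dt^{2j}\langle A_j,x^{\otimes j}\rangle\quad\text{for all }x=u^2,\ u\in U(\tau). \tag{6}
$$

We now build a list from the minimizer. For each $j$, set $B_{j,j}=A_j$. For $l=j,\dots,1$, define a tensor of order $l-1$ by taking Euclidean norms along the last index:
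$$
B_{j,l-1}(I)=\|B_{j,l}(I,\cdot)\|,\qquad I\in\{1,\dots,p\}^{l-1}.
$$
All these tensors are nonnegative, and $B_{j,0}=\|A_j\|$.

Let $\mathcal L$ consist of all nonzero vectors $B_{j,l}(I,\cdot)$, scaled to unit length. They are weights, and
$$
|\mathcal L|\le\sum_{j=1}^D\sum_{l=1}^jp^{l-1}\le p^{D-1}\Big(\frac p{p-1}\Big)^2\le p^D.
$$
By (1), some admissible $x=u^2$ has $\langle w,x\rangle\le1/\kappa$ for all $w\in\mathcal L$.

For $I=(i_1,\dots,i_{l-1})$, put $x_I=x_{i_1}\cdots x_{i_{l-1}}$. Since $x_I\ge0$,
$$
\langle B_{j,l},x^{\otimes l}\rangle=\sum_Ix_I\langle B_{j,l}(I,\cdot),x\rangle\le\kappa^{-1}\langle B_{j,l-1},x^{\otimes(l-1)}\rangle.
$$
Iterating gives $\langle A_j,x^{\otimes j}\rangle\le\kappa^{-j}\|A_j\|$. Substituting in (6) and applying Cauchy–Schwarz,
$$
\Psi\le\sum_{j=1}^D2^{-j}t^j\|A_j\|\le\sqrt{\Psi/3}.
$$
Thus $\Psi\le1/3$, and in particular $\|A_j\|^2\le t^{-2j}$ for each $j$.

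**Part 2.** For any list of at most $N$ weights,
$$
\min_u\max_w\langle w,u^2\rangle^j\le\sum_wE\langle w,u^2\rangle^j=\sum_w\langle w^{\otimes j},A_j\rangle\le N\|A_j\|.
$$
Take $j$th roots and use $N^{1/j}\le e$. ∎

### D | Proofs of Theorem 2 and Corollary 1

**Part 1 of Theorem 2.** Put $s=s_X(\tau)$ and choose $u\in U_X(\tau)$ with $\|u\|_\infty^2=1/s$. Fix $\alpha^*\in U_Y(\tau)$, and let $\beta^*$ be $u$ with independent uniform signs. By (C1), all these laws are admissible.

Each $n$-sample law has Kullback–Leibler divergence $-\frac n2\log(1-\rho^2)\le Mn\rho^2/2$ from the independence law. This also bounds the mutual information between $\beta^*$ and the data.

For a fixed unit vector $v$, the variable $v^{\mathrm T}\beta^*$ is sub-Gaussian with variance proxy $1/s$. Hence $E\exp\{s(v^{\mathrm T}\beta^*)^2/4\}\le\sqrt2$. The Donsker–Varadhan inequality now gives
$$
\frac s4\,E\cos^2\angle(\hat\beta,\beta^*)\le\frac{Mn\rho^2}2+\frac{\log2}2.
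$$
Some choice of signs attains at most this average, which proves part 1.

**Part 2.** Draw $\alpha^*$ and $\beta^*$ independently from the priors of Lemma 4, and multiply their coordinates by independent uniform signs. This defines $\Pi$. Below we drop the stars, and primes denote independent copies.

Given the magnitudes, $\langle\beta,\beta'\rangle$ is a Rademacher sum with variance $\langle\beta^2,\beta'^2\rangle$. Its odd moments vanish, and its even moments are at most those of a Gaussian variable with that variance. The same holds for $\alpha$. Put $W=\langle\alpha,\alpha'\rangle\langle\beta,\beta'\rangle$. Then odd moments of $W$ vanish, and
$$
EW^{2j}\le\{(2j-1)!!\}^2(4/K)^{2j}\le(2j)!\,(4/K)^{2j},\qquad j\le D. \tag{7}
$$

By Mehler's formula, the likelihood ratio against independence is
$$
L_{\alpha,\beta}=\prod_{i=1}^n\sum_{k\ge0}\rho^kh_k(\alpha^{\mathrm T}Y_i)\,h_k(\beta^{\mathrm T}X_i),
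$$
where $h_k$ are the orthonormal Hermite polynomials. Let $L^{(k)}_{\alpha,\beta}$ be its component of total Hermite degree $2k$. Since $E_0h_k(\alpha^{\mathrm T}Y)h_k(\alpha'^{\mathrm T}Y)=\langle\alpha,\alpha'\rangle^k$, and terms of different orders are orthogonal,
$$
E_0L^{(k)}_{\alpha,\beta}L^{(k)}_{\alpha',\beta'}=\binom{n+k-1}k\rho^{2k}W^k. \tag{8}
$$
For $k\le D$, the binomial coefficient is at most $(n+D)^k/k!$.

By (7) and (8), the projection of the averaged likelihood ratio onto degrees $1,\dots,2D$ has squared norm at most $\sum_{j\ge1}r^{2j}\le4r^2$. Cauchy–Schwarz gives part 2.

**Part 3.** Project the prior average of $\alpha\beta^{\mathrm T}L_{\alpha,\beta}$ onto polynomials of degree at most $D$. By (7) and (8), the squared norm of the projection is
$$
\sum_{k\le D/2}\binom{n+k-1}k\rho^{2k}EW^{k+1}\le\frac4K\sum_{j\ge1}2j\,r^{2j-1}\le\frac{16r}K.
$$
Therefore $\{E_\Pi\langle F,\alpha\beta^{\mathrm T}\rangle\}^2\le(16r/K)\,E_0\|F\|^2$.

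Let $f$ be an entry of $F$. Gaussian hypercontractivity (Janson, 1997) gives $(E_0f^4)^{1/2}\le3^DE_0f^2$. Applying part 2 to $f^2$ yields
$$
E_\Pi f^2\ge(1-2r\,3^D)E_0f^2\ge\tfrac12E_0f^2.
$$
With $y^2=E_\Pi\|F\|^2$, the risk is thus at least $1-2y\sqrt{32r/K}+y^2\ge1-32r/K$. ∎

**Proof of Corollary 1.** For part 1, apply Theorem 1 with optimal lists of lengths $p^D$ and $q^D$. The last term of (2) is at most $CD\ell$, which is absorbed because $D\le s_X+s_Y$.

For part 2, let $c_4=1/(40M)$. If $n\rho^2\le c_4(s_X+s_Y)$, apply part 1 of Theorem 2 to the set with the larger effective sparsity.

Otherwise $D\le s_X+s_Y<n\rho^2/c_4\le n/c_4$. For $c\le c_4/2$, the hypothesis $n\le c\,n_D(\tau)$ then implies $n\rho^2\le2cK$. Hence $r\le8c(1+1/c_4)$, which is at most $0.01$ for small $c$. ∎

### E | Proof of Proposition 1

In each use of part 2 of Lemma 4, take $j=\lceil D\log p\rceil$.

**Part 1.** Every admissible unit vector satisfies
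$$
1\le\sqrt k\max_G\|u_G\|\le\sqrt{kg}\,\|u\|_\infty.
$$
Equality holds for a vector that is constant on $k$ groups. Hence $s=kg$.

The $D$ largest groups carry squared norm at least $D/(4k)$. Indeed, if they carry less than $1/2$, the other groups carry more than $1/2$. The $D$th largest group norm then exceeds $1/(2\sqrt k)$. The constant weights on unions of $D$ groups therefore have index at most $4k\sqrt{g/D}$. The single constant weight has index $\sqrt p$.

For the lower bound, form $k$ disjoint cells of $\lfloor p/(gk)\rfloor$ groups each. Choose one group uniformly from each cell, and let $u$ be constant on their union. Then $\langle u^2,u'^2\rangle=Z/(k^2g)$, where $Z$ is binomial with mean at most $2k^2g/p$. The bound $(EZ^j)^{1/j}\le C(EZ+j)$ and Lemma 4 give the claim.

**Part 2.** Let $v_l$ be the vector of the $2^l$ Haar coefficients of $u$ at level $l$. A wavelet at this level has support of length $d=p2^{-l}$ and total variation at most $4/\sqrt d$. Its coefficient is at most $\sqrt d$ times the variation of $u$ on that support. Consequently,
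$$
P^-(u):=\max_l2^{l/2}\|v_l\|_1\le P(u)\le4\sum_l2^{l/2}\|v_l\|_1=:P^+(u).
$$
The coefficient of the constant vector is unpenalized. It suffices to prove the upper bounds for $P^-$ and the lower bounds for $P^+$.

Suppose $P^-(u)\le\tau$, and let $y$ be the largest absolute coefficient of the unit vector $u$. Then
$$
1\le y^2+\sum_l\min(2^ly^2,\ y\tau2^{-l/2})\le Cy^{4/3}\tau^{2/3},
$$
so $s\le C\tau$. A unit vector that is constant on level $l$ has $P^+=4\cdot2^l$, so $s\ge c\tau$.

Let $l_0$ be the largest level with $2^{l_0}\le\tau^{4/3}D^{-1/3}/16$. Put $k_0=\tau^{2/3}D^{1/3}$, and note that $k_0\ge D$. We distinguish two cases.

- If half of the squared norm lies on the $2^{l_0}$ coefficients coarser than level $l_0$, the constant weight on them achieves at least $2^{-l_0/2}/2$ in (1).
- Otherwise, the remaining coefficients have squared norm at least $1/2$ and $\ell_1$ norm at most $C\tau2^{-l_0/2}\le C\sqrt{k_0}$. As in part 1, the constant weight on the largest $D$ of them achieves at least $c\sqrt D/k_0$.

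In both cases the value is at least $c\tau^{-2/3}D^{1/6}$. The list of all these weights has length at most $1+\binom{p-1}D\le p^D$.

For the lower bound, use the prior of part 1 within level $l_0$, with $g=1$ and $k=\min(2^{l_0},\lfloor k_0\rfloor)$. Here $k\ge ck_0$, because $D\le\tau$. The vectors drawn have $P^+=4\cdot2^{l_0/2}\sqrt k\le\tau$. Hence
$$
\kappa\ge c\min\big\{k_0/\sqrt{D\log p},\ 2^{l_0/2}\big\},
$$
as required.

**Part 3.** Clearly $s=k$. The $D$ largest coordinates carry squared norm at least $D/k$, which gives the upper bound. On a line, the constant weights on intervals of length $k$ have index $\sqrt k$, which is optimal by Lemma 1.

For the lower bound in the plane, let $d\ge1$ be the largest integer with $d2^{d+1}+1\le k$. Start from a square of side $2^d$. Keep two of its four quarters, chosen uniformly, and repeat independently inside each kept square. After $d$ levels, a set $S$ of $2^d$ pixels remains.

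Join the lower left pixel of each kept square to the lower left pixels of its two kept quarters. This uses at most $2^{d+1}$ new pixels per level. Thus $S$ lies inside a connected set of at most $k$ pixels, and the constant unit vector $u$ on $S$ is admissible.

For two independent draws, $\langle u^2,u'^2\rangle=Z/4^d$ with $Z=|S\cap S'|$. The variable $Z$ is generation $d$ of a branching process with $0$, $1$ or $2$ offspring, with probabilities $1/6$, $2/3$ and $1/6$. The offspring generating function maps $1+y$ to $1+y+y^2/6$.

Starting from $y=1/d$, the first $d$ iterates keep $y\le e^{1/3}/d\le2/d$. Hence $E(1+1/d)^Z\le3$, and so $(EZ^j)^{1/j}\le Cjd$. Lemma 4 gives
$$
\kappa\ge\frac{c\,2^d}{\sqrt{jd}}\ge\frac{ck}{\sqrt D\log^2p}.
$$

**Part 4.** Let $x_0$ be the point of least norm in the compact convex set $\{u^2:u\in U(\tau)\}$. Every $x$ in this set satisfies $\langle x_0,x\rangle\ge\|x_0\|^2$. The single weight $x_0/\|x_0\|$ therefore has index at most $1/\|x_0\|$. By Lemma 1, the entries of $x_0$ sum to at least $3/4$ on at most $s(2\tau)$ coordinates. Hence $\|x_0\|\ge\frac34s(2\tau)^{-1/2}$. ∎
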